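# On the price of flexible random effects distributions in linear mixed models with improper priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** With normal random effects and the usual improper priors, the posterior mean in a balanced linear mixed model is a Stein-type estimator. We ask how much its risk can increase when a shape parameter is added to the random effects distribution. For the two-piece normal, and for a general class of smooth families, the increase is proportional to the number of groups $q$. For the skew-normal with unrestricted skewness and a flat prior on the variance, it is at most 11 for every $q\ge10$, and the estimator is minimax.

*Keywords:* Improper priors; Minimaxity; Singular information; Skew-normal; Two-piece normal.

## 1 Introduction

Linear mixed models (LMM) borrow strength across groups by treating the group effects as a sample from a common distribution. We consider one random factor with $q$ levels,

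$$
{\bf y}={\bf X}\beta+{\bf Z}{\bf u}+\varepsilon, \tag{1}
$$

where $\bf X$ has full column rank, with the hierarchical structure

$$
\varepsilon\sim N_n(0,\sigma_0^2{\bf I}_n),\qquad u_k=\sigma W_k,\quad W_k\mid\lambda\overset{ind.}{\sim}f_\lambda,\qquad \pi(\beta,\sigma,\lambda)\propto\frac{\pi(\lambda)}{\sigma^{2a_1+1}}. \tag{2}
$$

Here $\lambda$ is a shape parameter with a proper prior. The choice $a_1=-1/2$ is the standard diffuse prior, and $a_1=-1$ is flat on $\sigma^2$. We take $\sigma_0$ as known until Section 5.

Hobert and Casella (1996) and Sun et al. (2001) gave propriety conditions for normal random effects. Rubio (2014) showed that essentially the same conditions cover the two-piece normal, as well as bounded transformations of the normal such as the skew-normal. As far as propriety is concerned, all these extensions come at no cost. We ask which of them come at no cost in estimation.

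Let ${\bf H}$ be the projection on the columns of $\bf X$, and let $P$ be the projection of $\mathbb R^q$ on the space $V$ of contrasts. We assume the balance condition ${\bf Z}^\top({\bf I}-{\bf H}){\bf Z}=n_0P$, which holds in the equireplicated one-way layout and in randomised complete blocks. The posterior mean of ${\bf H}({\bf X}\beta+{\bf Zu})$ is $\bf Hy$ under every $f_\lambda$. Estimating ${\bf X}\beta+{\bf Zu}$ under the loss $|\cdot|^2/\sigma_0^2$ therefore reduces to estimating $\theta=\sqrt{n_0}P{\bf u}$ from

$$
x=n_0^{-1/2}{\bf Z}^\top({\bf I}-{\bf H}){\bf y}\sim N(\theta,\sigma_0^2I_V).
$$

The power prior absorbs changes of units, so we set $n_0=\sigma_0=1$. We write

$$
t=q-1,\qquad s=-2a_1,\qquad d=t-s,
$$

and assume $s,d>0$, which gives a proper posterior for all the families below.

Let $R(\theta)$ be the frequentist risk of the posterior mean $\hat\theta$, and let $R_N(\theta)$ be that risk under normal random effects with the same $a_1$. The least squares estimator $x$ is minimax, with constant risk $t$. The *price* of the flexible model is

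$$
D_q=\sup_{\theta\in V}\{R(\theta)-R_N(\theta)\}.
$$

Minimaxity under normal random effects has been studied in depth (Strawderman, 1971; Stein, 1981; Fourdrinier et al., 1998; Morris and Lysy, 2012; Maruyama and Matsuda, 2024). This work concerns spherical or superharmonic priors. George (1986) and Bhagwat et al. (2026) obtain minimax estimators that shrink towards several targets. The priors induced by (2) are in general not spherical, and for $s\le2$ they are superharmonic only if they are spherical.

Regret bounds for nonparametric procedures (Jiang and Zhang, 2009; Ignatiadis and Kankanala, 2026) are asymptotic or restrict the size of the effects. Ghosh et al. (2025) show that likelihood fitting of a misspecified prior can select a poor estimator, which is the mechanism behind our negative results. We have not found a bound on $D_q$, from above or below, for any of the families studied here.

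In Section 2 we show that the two-piece normal has a price of order $q$, and we locate the skewness at which minimaxity can be lost. In Section 3 we show that the skew-normal, and a class of families containing it, has a bounded or logarithmic price and gives minimax estimators. In Section 4 we show that this behaviour is exceptional, and relate it to singular Fisher information. Section 5 treats unknown $\sigma_0$, and we close with a discussion.

## 2 The two-piece normal distribution

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. In the $\epsilon$-skew parameterisation, the two-piece normal density is

$$
f_\gamma(u)=\phi\!\left(\frac{u}{1+\gamma}\right)I(u<0)+\phi\!\left(\frac{u}{1-\gamma}\right)I(u\ge0),\qquad -1<\gamma<1. \tag{3}
$$

The ratio of its larger scale to its smaller scale is $(1+|\gamma|)/(1-|\gamma|)$. This equals $\sqrt2$ at $|\gamma|=3-2\sqrt2$, and equals $2$ at $|\gamma|=1/3$. Under condition (e) of Rubio (2014, Theorem 1), any other parameterisation only reweights $\pi(\gamma)$, without changing its support.

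**Theorem 1.** *Consider the LMM (1)–(2) with random effects (3), any fixed $a_1<0$, and any proper prior on $\gamma$. Let $\bar\gamma$ be the supremum of $|\gamma|$ over the support of this prior.*

*(a) If $\bar\gamma>0$, then $\liminf_{q\to\infty}D_q/q>0$.*

*(b) If $\bar\gamma>1/3$, or if the prior is a point mass and $\bar\gamma>3-2\sqrt2$, then $\liminf_{q\to\infty}\sup_\theta R(\theta)/q>1$.*

*(c) If $\bar\gamma<3-2\sqrt2$, then for all sufficiently large $q$ we have $R(\theta)<t$ for every $\theta$.*

**Proof.** See appendix.

No prior on $\gamma$ avoids a price of order $q$, unless it reduces the model to the normal one. Part (b) applies to the uniform prior on $(-1,1)$ recommended by Rubio and Steel (2014). Under that prior the posterior mean can be worse than least squares by a fixed percentage, however many groups there are. Parts (b) and (c) show that $\sqrt2$ is the sharp bound on the scale ratio that guarantees minimaxity for large $q$ under every prior.

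## 3 Sufficient conditions for a small price

Let $\xi$ have a density of the form $\phi$ times a log-concave function, and let $\zeta$ be an independent standard normal variable. Let $f_\delta$ be the density of

$$
W=\delta\xi+\sqrt{1-\delta^2}\,\zeta,\qquad -1\le\delta\le1. \tag{4}
$$

If $\xi$ is half-normal, this is the skew-normal density $2\phi(u)\Phi(\lambda u)$ of Azzalini (1985), with $\lambda=\delta/\sqrt{1-\delta^2}$. Other truncated normals give the extended skew-normal distributions. One may also take the density of $\xi$ proportional to $\phi\,\Phi^i(1-\Phi)^j$ with $i,j\ge0$.

We call a prior on $\delta$ *unimodal* if it is a mixture of uniform distributions on intervals having $0$ as an endpoint, with a point mass at $0$ allowed. An example is the uniform prior on $(-1,1)$ of Bayes and Branco (2007), whose support is the whole skew-normal family.

**Theorem 2.** *Consider the LMM (1)–(2) with random effects (4) and a unimodal prior on $\delta$. Suppose that one of the following holds, and define $c$ accordingly:*

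*(a) $s\ge3$, with $c=0$;*

*(b) $2\le s<3$ and $d\ge7$, with $c=7$;*

*(c) $1\le s<2$ and $d\ge30$, with $c=14\log(1+d/4)$.*

*Then, for every $\theta$,*

$$
R(\theta)<t\qquad\text{and}\qquad R(\theta)\le R_N(\theta)+2s+c .
$$

*If the effects are drawn from a non-normal distribution $\sigma W$ with $\delta$ in the support of the prior, then the mean of $\{R_N(\theta)-R(\theta)\}/q$ has a positive limit as $q\to\infty$.*

**Proof.** See appendix.

For the two usual priors, the theorem reads as follows.

| Prior on the scale | Valid for | Bound on $D_q$ |
|---|---|---|
| Flat on $\sigma^2$ | $q\ge10$ | $11$ |
| Flat on $\sigma$ | $q\ge32$ | $2+14\log\{(q+2)/4\}$ |

The skew-normal model thus gains an amount of order $q$ when it is correct, and loses at most these amounts at any configuration of the effects.

The family of variables $\sigma W$ in (4) is closed under the addition of independent normal noise. By the heat equation, the Laplacian in Stein's risk estimate is then a derivative in the parameters, which can be moved onto the prior. The two-piece normal family lacks this property.

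Case (a) is close to George (1986), since the induced prior is then a mixture of shifted superharmonic priors. The other cases include the range $1\le s\le2$, where $\hat\theta$ is also admissible. Indeed, the proof of Corollary 1 shows that the marginal density $m$ is of order $|x|^{-d}$ and that $\nabla\log m$ is bounded. By Brown (1971), these properties imply admissibility when $d\ge t-2$.

## 4 A necessary condition for other extensions

Following Ferreira and Steel (2006), write a general extension of the normal density as

$$
f_\lambda(u)=p[\Phi(u)\mid\lambda]\,\phi(u)=e^{\psi(u,\lambda)}\phi(u),\qquad |\lambda|\le\lambda_0, \tag{5}
$$

with $\psi(u,0)=0$. We call the family *regular* if the following conditions hold:

- $p$ is uniformly bounded.
- Each $f_\lambda$ is log-concave, and is not normal for $\lambda\ne0$.
- $\psi$ is smooth, and each of its partial derivatives is bounded by a polynomial in $|u|$, uniformly in $\lambda$.

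**Theorem 3.** *Consider the LMM (1)–(2) with a regular family (5), any fixed $a_1<0$, and a prior with support $[-\lambda_0,\lambda_0]$. If the score $\partial_\lambda\psi(u,0)$ is not a polynomial in $u$, then $\liminf_{q\to\infty}D_q/q>0$.*

**Proof.** See appendix.

The theorem covers, for example, $p(v\mid\lambda)\propto e^{\lambda v}$ with $|\lambda|\le4$.

Suppose that a regular family has a price of order $o(q)$ and a score of order $o(|u|^3)$. The score must then be at most quadratic, so it is a combination of the location and scale scores. In other words, *the Fisher information must be singular at normality*. This singularity is usually regarded as a defect of the skew-normal family (Azzalini, 1985; Hallin and Ley, 2012). Here it is necessary for a small price.

## 5 An unknown residual variance

Now give $\sigma_0$ the prior $\sigma_0^{-2a_0-1}$, and let $\nu$ be the residual degrees of freedom when $\bf u$ is treated as fixed.

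**Corollary 1.** *Fix $q$, $a_0$, $a_1$ and any of the models above. As $\nu\to\infty$, the risk of the posterior mean converges to $R(\theta/\sigma_0)$ uniformly in $(\theta,\sigma_0)$. Under the conditions of Theorem 2 with $d>c$, there is a $\nu_0$ such that this risk is less than $t$ for all $(\theta,\sigma_0)$ whenever $\nu\ge\nu_0$.*

**Proof.** See appendix.

## 6 Discussion

Families that are equally acceptable for propriety can behave very differently in estimation. The multivariate scale mixtures of normals in the warning of Rubio (2014) induce the normal prior on $\theta$ up to a constant, so they neither lose nor gain. The two-piece normal and the families of Theorem 3 can lose an amount of order $q$. The families (4) can gain such an amount while losing almost nothing.

Several questions remain open. We have not determined which non-degenerate priors with $3-2\sqrt2\le\bar\gamma\le1/3$ give minimax estimators. Theorem 2 does not cover priors on $\delta$ that are not unimodal, such as the Jeffreys prior, and its constants are not optimised. The threshold $\nu_0$ is not explicit, and we have not treated unbalanced designs.

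## Appendix

### Preliminary results

Throughout, $C$ is a constant that may change between occurrences. We use Prékopa's (1973) theorem that marginals of log-concave functions are log-concave. All our families have the following property, after adding the half-normal limits $\gamma=\pm1$ to (3).

**(A)** The shape parameter has compact support. The density $f_\lambda$ is log-concave and weakly continuous in $\lambda$, and $f_\lambda(u)\le C\phi(u/2)$.

For (4), the ratio $f_\delta/\phi$ is log-concave by Prékopa's theorem. The height and the mode of $f_\delta$ are bounded uniformly in $\delta$, which gives the bound in (A).

The induced prior density $\Pi$ of $\theta$ is invariant under permutations and homogeneous of degree $-d$. By (A), it is at most $C|\theta|^{-d}$. Let $m$ be its convolution with the standard normal density on $V$, and put

$$
g=-\nabla\log m,\qquad \hat\theta=x-g,\qquad w=|x|^2,\qquad K=x\cdot\hat\theta,\qquad M=\Delta m/m .
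$$

**Lemma 1.** *We have $K\ge0$, $|\hat\theta|\le|x|+\sqrt s$ and $M=w-d-K=x\cdot g-d$. Moreover,*

$$
R(\theta)-t=E_\theta[U],\qquad U=2M-|g|^2=w-2d-|\hat\theta|^2 . \tag{6}
$$

*For normal random effects, $|\hat\theta_N|^2\le(w-t)_+^2/w+2s$.*

**Proof.** The function $\log m+w/2$ is convex and permutation invariant, so it is nondecreasing along rays of $V$. Hence $K\ge0$.

By homogeneity, $\int e^{-|x-b\theta|^2/2}\Pi(\theta)\,d\theta$ is proportional to $b^{-s}$ for $b>0$. Differentiating at $b=1$ gives

$$
E[\,|\theta|^2\mid x]=K+s .
$$

This yields the bound on $|\hat\theta|$. It also yields the formula for $M=E[\,|x-\theta|^2\mid x]-t$. The first expression for $U$ is the unbiased risk estimate of Stein (1981), and the second follows by substitution.

In the normal case $\hat\theta_N=\alpha x$, with $\alpha=E[\sigma^2/(1+\sigma^2)\mid x]$, and the posterior covariance has trace at least $t\alpha$. Therefore

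$$
\alpha^2w\le\alpha(w-t)+s\le\frac{\alpha^2w}{2}+\frac{(w-t)_+^2}{2w}+s .\qquad∎
$$

For the next lemma, draw the $u_k$ independently from a distribution $G$ with finite variance, and let $\bar R$ be the mean of $R(\theta)$. Put $Q=G*N(0,1)$. For $\vartheta=(\mu,\sigma,\lambda)$, with $\sigma\ge0$ and $\lambda$ in the support of the prior, let $h_\vartheta$ be the density of $\mu+\sigma W+\zeta$. Define

$$
g_\vartheta=-h_\vartheta'/h_\vartheta,\qquad r(\vartheta)=1+\int(g_\vartheta^2-2g_\vartheta')\,dQ .
$$

Let $\Theta_G$ be the set of maximisers of $\int\log h_\vartheta\,dQ$. The proof below is a version of the argument of Berk (1966).

**Lemma 2.** *Under (A), $\liminf\bar R/q\ge\min_{\Theta_G}r$. If all maximisers give the same density, then $\bar R/q$ converges to this value. In particular, $\bar R_N/q\to r_N=1-1/\operatorname{Var}(Q)$.*

**Proof.** Write $x=Py$, where $y_k=u_k+\zeta_k$. Then

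$$
m(Py)\propto\int\prod_kh_\vartheta(y_k)\,\sigma^{s-1}\,d\mu\,d\sigma\,\pi(d\lambda),\qquad g_k=E[g_\vartheta(y_k)\mid y].
$$

Jensen's inequality gives

$$
U\ge E\Big[\sum_k(g_\vartheta^2-2g_\vartheta')(y_k)\,\Big|\,y\Big]. \tag{7}
$$

Since $h_\vartheta$ is log-concave and $h_\vartheta/\phi$ is log-convex, we have $0\le g_\vartheta'\le1$. The mode of a unimodal density is within $\sqrt3$ standard deviations of its mean, so $|g_\vartheta(y)|\le|y-\mu|+C(1+\sigma)$. By (A),

$$
\prod_kh_\vartheta(y_k)\le C^q\{1+4\sigma^2+(\bar y-\mu)^2\}^{-q/2}. \tag{8}
$$

The same domination shows that $\Theta_G$ is nonempty and compact.

On compact sets of parameters, $\log h_\vartheta$, $g_\vartheta^2$ and $g_\vartheta'$ are continuous and bounded in absolute value by $C(1+y^2)$. The uniform strong law therefore applies to their sample averages. Every open set of parameters has positive prior measure. Combining these facts with (8), the posterior integral of $1+\mu^2+\sigma^2$ outside any neighbourhood of $\Theta_G$ tends to zero almost surely.

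The right side of (7), divided by $q$, thus has lower limit at least $\min_{\Theta_G}r-1$. It is bounded below by $-2$, so Fatou's lemma gives the first claim.

If the maximisers share one function $g_*$, the same concentration gives $q^{-1}\sum_k\{g_k-g_*(y_k)\}^2\to0$ almost surely. The loss divided by $q$ then tends to $E\{\zeta_1-g_*(y_1)\}^2$, which equals $r$ by Stein's identity. The bound on $|\hat\theta|$ in Lemma 1 gives uniform integrability. For the normal model, $g_*(y)=(y-Ey_1)/\operatorname{Var}(Q)$. ∎

### Proof of Theorem 1

*Parts (a) and (b).* Describe the two-piece density by its mode $\mu$, its right scale $A$ and its left scale $B$. After a reflection, we may choose a point of the support with $A/B=\kappa\in(1,\infty)$. For the first case of (b), choose $\kappa>2$. Put

$$
v_+=\frac{\kappa^3}{1+\kappa},\qquad v_-=\frac1{1+\kappa}.
$$

Let $\xi$ equal $-\sqrt{v_-/\eta}$ with probability $\eta$, equal $\sqrt{v_+}/\eta$ with probability $\eta^2$, and be zero otherwise. We apply Lemma 2 with $G$ the distribution of $\xi/\epsilon$, taking first $\eta$ and then $\epsilon$ small.

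After multiplying all locations and scales by $\epsilon$, the criterion in Lemma 2 becomes $E\log h(\xi+\epsilon\zeta)$. Here $h$ is the two-piece density convolved with $N(0,\epsilon^2)$. Bounding the two halves separately gives

$$
h(y)\le\frac{C}{A+B+\epsilon}\exp\left\{-\frac{(y-\mu)_+^2}{2(A^2+\epsilon^2)}-\frac{(y-\mu)_-^2}{2(B^2+\epsilon^2)}\right\}.
$$

The criterion at $(\mu,A,B)=(0,\kappa,1)$ is bounded below, and so is $\operatorname{Var}(\xi)$. The display therefore bounds $|\mu|$ and $A+B$ at any maximiser. For bounded $\mu$ and small $\eta,\epsilon$, the expectations of both numerators are bounded away from zero. Hence so are $A$ and $B$. The maximisers thus stay in a fixed compact subset of $\{A,B>0\}$.

On this set, as $\epsilon\to0$, the criterion converges uniformly, up to an additive constant, to

$$
\ell_\eta=-\log(A+B)-\frac{E(\xi-\mu)_+^2}{2A^2}-\frac{E(\xi-\mu)_-^2}{2B^2}.
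$$

As $\eta\to0$, the two expectations tend to $v_++\mu_-^2$ and $v_-+\mu_+^2$. The limiting criterion has the unique maximiser $(0,\kappa,1)$, which the prior allows. The constrained maximisers of $\ell_\eta$ therefore converge to this point.

For small $\eta$ these maximisers have $\mu<0$, because $\ell_\eta$ is concave in $\mu$ and

$$
\partial_\mu\ell_\eta\big|_{\mu=0}=\frac{\eta\sqrt{v_+}}{A^2}-\frac{\sqrt{\eta v_-}}{B^2}<0 .
$$

In particular, $\mu$ is not an atom of $\xi$, and $P(\xi>\mu)=1-\eta$.

Let $g_0(u)=(u-\mu)_+/A^2-(u-\mu)_-/B^2$. As $\epsilon\to0$, the function $-h'/h$ converges to $g_0$. Its derivative is bounded, and converges to $g_0'$ locally uniformly away from $\mu$. Every limit point of $\epsilon^{-2}(r-1)$ along maximisers is thus a value of $E(g_0^2-2g_0')(\xi)$ at a maximiser of $\ell_\eta$. As $\eta\to0$, all these values tend to

$$
\frac{v_+}{\kappa^4}+v_--\frac2{\kappa^2}=\frac1\kappa-\frac2{\kappa^2}. \tag{9}
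$$

This is positive for $\kappa>2$, which proves the first case of (b).

In the same double limit,

$$
\epsilon^{-2}(r_N-1)\to-\frac1{v_++v_-}=-\frac1{\kappa^2-\kappa+1}.
$$

For $\kappa>1$, both $1/\kappa$ and $1/(\kappa^2-\kappa+1)$ exceed $1/\kappa^2$. Hence $\min_{\Theta_G}r>r_N$ for suitable $\eta$ and $\epsilon$, which proves (a).

For a point mass with $\kappa>\sqrt2$, take instead a small $v_+>0$ and $v_-=1-v_+/\kappa^2$. Subject to $A=\kappa B$, the limiting maximiser is again $(0,\kappa,1)$. The left side of (9) is then close to $1-2/\kappa^2>0$.

*Part (c).* Put

$$
\rho=\left(\frac{1+\bar\gamma}{1-\bar\gamma}\right)^2<2,\qquad \epsilon=1-\sqrt{\rho/2},
$$

and assume that $d\ge\max\{16/\epsilon,\ 3072/(s\epsilon^2)\}$.

By (6), $U\le0$ when $w\le2d$. For $w>2d$, define $c_*\in(0,1)$ by $(1-c_*)^2w=w-2d$. Since $|\hat\theta|^2\ge K^2/w$, it suffices to prove that $x\cdot g<c_*w$. After multiplication by $m$, this inequality is linear in $m$. We may therefore fix $\gamma$, and rescale so that $1/\rho\le-(\log f_\gamma)''\le1$.

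Let $m_\sigma$ be the density of $x$ given $\sigma$, and put

$$
g_\sigma=-\nabla\log m_\sigma,\qquad \varphi_\sigma=x\cdot g_\sigma,\qquad \tau=\sigma^{-2},\qquad c_0=\frac\tau{\rho+\tau},\qquad c_1=\frac\tau{1+\tau}.
$$

The density of $\bf u$ is a normal density with variance $\rho\sigma^2$ times a log-concave function. It is also a normal density with variance $\sigma^2$ times a log-convex function. Prékopa's theorem and Hölder's inequality then give $c_0I\le\nabla g_\sigma\le c_1I$.

Permutation invariance gives $g_\sigma(0)=0$. Consequently

$$
\varphi_\sigma\le c_1w,\qquad |g_\sigma|^2\le(c_0+c_1)\varphi_\sigma-c_0c_1w,\qquad \operatorname{div}g_\sigma\ge tc_0 .
$$

Differentiation of the convolution gives $\sigma\partial_\sigma m_\sigma=-\Delta m_\sigma-x\cdot\nabla m_\sigma-tm_\sigma$. Hence

$$
T:=\sigma\partial_\sigma\log(\sigma^sm_\sigma)\ge T_0+sc_0,\qquad T_0=(1-c_0-c_1)\varphi_\sigma+c_0c_1w-d(1-c_0).
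$$

Let $k_0=(1+\tau)(1+\tau/\rho)$. Then

$$
k_0T_0=\varphi_\sigma+\frac{\tau^2}{\rho}(w-\varphi_\sigma)-d(1+\tau).
$$

Using $w-\varphi_\sigma\ge w/(1+\tau)$ and $d=w(c_*-c_*^2/2)$, we obtain

$$
k_0T_0-(\varphi_\sigma-c_*w)\ge w(1+\tau)\left(\frac{c_1^2}\rho-c_1c_*+\frac{c_*^2}2\right)\ge\frac\epsilon2\,w(1+\tau)(c_1^2+c_*^2). \tag{10}
$$

Put $\bar\tau=\epsilon w/32\ge1$ and $k=k_0(\min\{\tau,\bar\tau\})$. We claim that

$$
\varphi_\sigma-c_*w<kT+\sigma\partial_\sigma k\qquad\text{for }\tau\ne\bar\tau. \tag{11}
$$

For $\tau<\bar\tau$ we have $-\sigma\partial_\sigma k\le4\tau(1+\tau)$. There are three ranges to check.

- If $\tau\le1$, the right side of (10) is at least $\epsilon\tau wc_*\ge\epsilon\tau d\ge8\tau$.
- If $1\le\tau<\bar\tau$, it is at least $\epsilon w(1+\tau)/8\ge4\tau(1+\tau)$.
- If $\tau>\bar\tau$, then $k$ is constant, $k\le k_0$, and $ksc_0\ge s\bar\tau^2/6\ge w$. By (10), $kT\ge(k/k_0)(\varphi_\sigma-c_*w)+w>\varphi_\sigma-c_*w$.

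This proves (11). Multiply it by $\sigma^{s-1}m_\sigma$ and integrate over $\sigma$. The right side is the integral of $\partial_\sigma(k\sigma^sm_\sigma)$, which vanishes because $0<s<t$. Hence $x\cdot g<c_*w$. ∎

### Proof of Theorem 2

We first bound the angular Laplacian of $m$. We then turn that bound into a differential inequality along each ray.

*Step 1: the angular bound.* Let $\Delta_\circ$ be the Laplacian in the angular variables of $V$. We show that

$$
\Delta_\circ m\le\{(3-s)_++s-2\}\,d\,m. \tag{12}
$$

This inequality is linear in $m$, and it is trivial for the point mass at $\delta=0$. By mixing, reflection and a monotone limit, it suffices to treat the uniform prior on $(0,\delta_0)$ with $\delta_0<1$.

Let $F=F_{\sigma,\delta}$ be the density of $\theta$ given $(\sigma,\delta)$. For $\delta\le\delta_0$, the function $F_{1,\delta}$ and its derivatives have uniform Gaussian decay, which justifies the operations below. Up to a constant,

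$$
\Pi=\int_0^{\delta_0}\!\!\int_0^\infty\sigma^{s-1}F\,d\sigma\,d\delta .
$$

The density $F$ satisfies the heat equation in the variance $\sigma^2(1-\delta^2)$ when $\sigma\delta$ is held fixed. In the coordinates $(\sigma,\delta)$, this reads

$$
\Delta F=\sigma^{-2}(\sigma\partial_\sigma-\delta\partial_\delta)F .
$$

Integration by parts gives, for $\theta\ne0$,

$$
\Delta\Pi=(3-s)\iint\sigma^{s-3}F\,d\sigma\,d\delta-\delta_0\int\sigma^{s-3}F_{\sigma,\delta_0}\,d\sigma .
$$

By Prékopa's theorem, $Fe^{|\theta|^2/(2\sigma^2)}$ is log-concave. It is also permutation invariant, so it is nonincreasing along rays. Thus $-\theta\cdot\nabla F\ge|\theta|^2F/\sigma^2$, and

$$
d\,\Pi=-\theta\cdot\nabla\Pi\ge|\theta|^2\iint\sigma^{s-3}F\,d\sigma\,d\delta .
$$

It follows that $|\theta|^2\Delta\Pi\le(3-s)_+d\,\Pi$. Homogeneity gives $|\theta|^2\Delta\Pi=(2-s)d\,\Pi+\Delta_\circ\Pi$, so (12) holds with $\Pi$ in place of $m$. Convolution with the normal density commutes with rotations, and hence with $\Delta_\circ$. This proves (12).

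*Step 2: a differential inequality.* Fix a ray, put $z=w-d$, and let primes denote derivatives in $z$. With $\varphi=x\cdot g$, the Laplacian in polar coordinates gives

$$
wM=\varphi^2-2w\varphi'-(t-2)\varphi+\Delta_\circ m/m .
$$

By Lemma 1, $\varphi=d+M$ and $K=z-M$. Substituting these and using (12), we obtain

$$
2wM'\le(3-s)_+d+(2-s)M-(z-M)M. \tag{13}
$$

At $z=0$ we have $M=-K\le0$. In case (a), inequality (13) gives $M'\le0$ whenever $M\ge0$. Hence $M\le0$ for all $z\ge0$.

In the other cases we use a barrier $B\ge0$ that is continuous and piecewise smooth. Suppose that $B$ satisfies, with the inequality reversed, a bound that $M$ satisfies whenever $M\ge0$. Then $M\le B$, by Gronwall's lemma applied on any interval where $M>B$.

*Case (b).* It suffices to have $2wB'\ge d-(z-B)B$. Take

$$
B=\min\{z/2,\ \sqrt d,\ 7d/(2z)\}.
$$

On the first piece, $2wB'=w\ge d$. On the second, $z\ge2\sqrt d$, so $(z-B)B\ge d$. On the third, $z\ge7\sqrt d/2$, so $(z-B)B\ge5d/2$, while

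$$
-2wB'=2B+\frac{2dB}z\le2\sqrt d+\frac{4d}7\le\frac{3d}2 .
$$

*Case (c).* It suffices to have $2wB'\ge2d+B-(z-B)B$. In terms of $A=z-B$, this is

$$
2wA'\le z+A+AB. \tag{14}
$$

For $d\ge30$ we have $18\le c\le d$. Put $L=\sqrt{cd}\le d$ and $I(z)=\{z-d\log(1+z/d)\}/4$. Take

$$
A=\min\{z/2,\ 2(e^{I(z)}-1)\}\quad(z\le L),\qquad B=\frac{L^2}{2z}\quad(z\ge L).
$$

The function $\{v-\log(1+v)\}/v^2$ is decreasing, so

$$
I(L)\ge\frac{(1-\log2)c}4\ge\frac c{14}\ge\log(1+L/4).
$$

Thus $A(L)=L/2$, and the barrier is continuous. We check its three pieces.

- Where $A=2(e^I-1)$, we have $2wA'=z+Az/2$ and $B\ge z/2$. So (14) holds.
- For $0<z\le2\sqrt d$, we have $I\le z^2/(8d)\le1/2$, and hence $2(e^I-1)\le z^2/(2d)<z/2$. The piece $A=z/2$ therefore occurs only for $z>2\sqrt d$. There $2wA'=d+z\le z+AB$.
- For $z\ge L$, we have $AB\ge cd/4\ge9d/2$, while $2d+B-2wB'=2d+3B+2dB/z\le9d/2$.

*Step 3: the risk.* In all three cases we have shown that

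$$
K^2\ge(w-d)^2-cd\quad\text{for }w\ge d,\qquad 2(w-d)M\le cd\quad\text{for large }w. \tag{15}
$$

Since $|\hat\theta|^2\ge K^2/w$, formula (6) gives

$$
U\le\frac{cd-d^2}{w}\le0\quad(w\ge d),\qquad U\le-d\quad(w\le d).
$$

Hence $R<t$.

The first bound in (15) also gives $|\hat\theta|^2\ge(w-t)_+^2/w-c$ for all $w>0$. By Lemma 1,

$$
R-R_N=E_\theta\big[\,|\hat\theta_N|^2-|\hat\theta|^2\,\big]\le2s+c .
$$

Finally, when $G$ belongs to the model, every maximiser in Lemma 2 gives the density of $Q$. Thus $\bar R/q\to1-\mathcal I(Q)$, where $\mathcal I$ is the Fisher information for location. If $G$ is not normal, neither is $Q$, and so $\mathcal I(Q)>1/\operatorname{Var}(Q)$. ∎

### Proof of Theorem 3

Let $k$ be bounded with $\int k\phi=0$, and apply Lemma 2 to the density $(1+\epsilon k)\phi$. Then

$$
dQ=(1+\epsilon\,\mathcal Tk)\,dQ_0,\qquad Q_0=N(0,2),
$$

where $\mathcal Tk(y)=E[k(u)\mid u+\zeta=y]$ for standard normal $u$. The operator $\mathcal T$ maps each Hermite polynomial of $N(0,1)$ to a nonzero multiple of the corresponding Hermite polynomial of $Q_0$. Inner products and norms below are those of $L^2(Q_0)$.

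At $\epsilon=0$, the unique maximiser is $\vartheta_0=(0,1,0)$. Near this point the derivatives of $\log h_\vartheta(y)$ are polynomially bounded in $y$. Indeed, they are combinations of conditional moments of polynomially bounded functions of $W$, whose conditional distribution is strongly log-concave with mean $O(1+|y|)$.

The scores at $\vartheta_0$ span $y$, $y^2-2$ and $\mathcal T\partial_\lambda\psi(\cdot,0)$. Let $e$ be the normalised residual of the last function after projection on the quadratics. By assumption, $e$ has infinitely many nonzero Hermite coefficients. In particular, the information matrix is nonsingular.

For small $\epsilon$, the maximisers stay in a compact set by (A), and they tend to $\vartheta_0$. The implicit function theorem then shows that the maximiser $\vartheta_\epsilon$ is unique and differentiable, with

$$
\partial_\epsilon\log h_{\vartheta_\epsilon}\big|_{\epsilon=0}=k_2+\alpha e .
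$$

Here $k_2$ is the projection of $\mathcal Tk$ on the quadratics, and $\alpha=\langle\mathcal Tk,e\rangle$. For the normal model, the corresponding derivative is $k_2$.

Let $g_Q$ be the negative logarithmic derivative of the density of $Q$. Integration by parts gives

$$
r(\vartheta)=1-\mathcal I(Q)+\int(g_\vartheta-g_Q)^2\,dQ .
$$

Since $\langle k_2',e'\rangle=0$, it follows that

$$
\begin{aligned}
\lim_{\epsilon\to0}\frac{r(\vartheta_\epsilon)-r_N}{\epsilon^2}
&=\|(\mathcal Tk-k_2-\alpha e)'\|^2-\|(\mathcal Tk-k_2)'\|^2\\
&=\alpha^2\|e'\|^2-2\alpha\langle\mathcal Tk,\mathcal Le\rangle,
\end{aligned}
$$

where $\mathcal Le=-e''+ye'/2$.

The eigenfunctions of $\mathcal L$ are the Hermite polynomials, so $e$ and $\mathcal Le$ are linearly independent. Both have mean zero, and the functions $\mathcal Tk$ are dense among the mean-zero functions. We can therefore choose $k$ with $\alpha=1$ and $\langle\mathcal Tk,\mathcal Le\rangle=0$. Then $r(\vartheta_\epsilon)>r_N$ for small $\epsilon$, and Lemma 2 completes the proof. ∎

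### Proof of Corollary 1

The density of $P{\bf W}$ given $\lambda$ is $\sqrt q\int\prod_kf_\lambda(\theta_k+\mu)\,d\mu$. Unimodality and (A) give $\int e^{u^2/16}|df_\lambda(u)|\le C$. This density is therefore Lipschitz, and its gradient has Gaussian decay. It is also positive at the origin.

It follows that $\Pi\asymp|\theta|^{-d}$ and $|\nabla\Pi|\le C|\theta|^{-d-1}$. After convolution,

$$
m\asymp(1+w)^{-d/2},\qquad |g|\le C(1+w)^{-1/2},\qquad |M|\le C. \tag{16}
$$

Let $S$ be the residual sum of squares, and put $\tau=\sigma_0^{-2}$. Define

$$
e_\tau=\tau^{-1/2}g(\sqrt\tau x),\qquad M_\tau=M(\sqrt\tau x).
$$

The posterior mean is $x-\bar g$, where $\bar g=E[e_\tau]$. Here and below, $E$ refers to the posterior density of $\tau$, which is proportional to

$$
\tau^{\nu/2+a_0-1}e^{-S\tau/2}\cdot\tau^{d/2}m(\sqrt\tau x).
$$

The logarithm of the second factor has derivative $-M_\tau/2$ in $\log\tau$, which is bounded. So $S\tau$ lies stochastically between chi-squared variables with $\nu+2a_0\pm C$ degrees of freedom. Thus $S\tau/\nu$ and its reciprocal tend to one in every $L^j$, uniformly in $(x,S)$.

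By equivariance, we may take the true $\sigma_0$ to be one. By (16), $e_\tau\to g$ uniformly in $x$ as $\tau\to1$, and $|e_\tau|\le C\tau^{-1/2}$. Hence $\bar g-g\to0$ in mean square, uniformly in $\theta$. This proves the first claim.

For the second claim, Stein's identity and the chi-squared identity give the unbiased estimate

$$
U_\nu=\frac{\nu-2}S|\bar g|^2+4\bar g\cdot\partial_S\bar g-2\operatorname{div}\bar g
$$

of the risk minus $t$. Differentiating the posterior expectations, we find

$$
U_\nu=\left(\frac{\nu-2}S+2E\tau\right)|\bar g|^2-4\bar g\cdot E[\tau e_\tau]+2EM_\tau .
$$

This expression is scale invariant, so we may set $S=\nu$. By (16), uniformly in $x$,

$$
U_\nu=2EM_\tau-|\bar g|^2+\frac{o(1)}{1+w}.
$$

We have $x\cdot\bar g=E[(d+M_\tau)/\tau]$ and $|\bar g|^2\ge(2d\,x\cdot\bar g-d^2)/w$. Moreover, (15) and (16) give $2M(1-d/w)\le cd/w+C/w^2$ for all $w>0$. Combining these bounds,

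$$
U_\nu\le\frac{cd-d^2+o(1)}w+\frac C{w^2}.
$$

Since $d>c$, this is negative for all $w$ beyond a fixed $w_0$, once $\nu$ is large. On $w\le w_0$, the function $U_\nu$ converges uniformly to the continuous, strictly negative function $U$. Hence $U_\nu<0$ everywhere for large $\nu$. ∎
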